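\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{argmax}

\title{Non-monotone Submodular Maximization within a Random Sample:\\
The Optimal Ratio with Linearly Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic greedy algorithm (SG) copes with non-monotone submodular objectives by choosing its solution from a random sample of the ground set. If the sample contains a $p$-fraction of the elements, its known guarantee is about $p(1-p)$ times the optimum over the whole ground set. We ask how much any efficient algorithm can recover when its solution must lie in such a sample. Under a cardinality constraint and for every $p\le1/2$, the answer is exactly
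\[
\alpha(p)=\frac{p(1-p)}{(1-p/2)^2}.
\]
For every fixed $\delta>0$, we achieve the ratio $\alpha(p)-\delta-\frac{1}{2\sqrt k}$ with $O(n)$ expected oracle queries, where $n$ is the number of elements and $k$ is the budget. Exceeding $\alpha(p)$ by a constant requires exponentially many queries in $k$. Without the cardinality constraint the formula holds up to $p=2/3$, so two thirds of the elements are necessary and sufficient to approach the optimal ratio $1/2$. At $p=1/2$, our algorithm also gives an almost $4/9$-approximation with $O(n)$ queries for the ordinary problem with large $k$. The best previous ratios we know of in this regime are $1/\e$ with $O(n)$ queries and $0.385$ with $O(n+k^2)$ queries.
\end{abstract}

\section{INTRODUCTION}
Let $V$ be a set of $n$ elements, let $f:2^V\to\mathbb{R}$ be non-negative and submodular, and let $1\le k\le n$. We study the problem
\begin{equation}\label{eq:problem}
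\text{maximize}\quad f(S)\qquad\text{subject to}\quad S\subseteq V,\ |S|\le k .
\end{equation}
The function is given by a value oracle, and the cost of an algorithm is its number of queries.

The stochastic greedy algorithm (SG) of \citet{mirzasoleiman} runs for $k$ iterations. In each, it adds the best of about $\frac nk\ln\frac1\epsilon$ random elements. For $n\gg k\gg1$, it ever samples only a fraction $p\approx1-\epsilon$ of the ground set. \citet{sakaue} showed that this protects SG against non-monotonicity: once elements with non-positive gains are rejected, SG has ratio about $p(1-p)$. One factor accounts for the useful elements that are missed, and the other for the harmful elements that are accepted. The product is largest at $p=1/2$, where it equals $1/4$.

How much of this loss is forced by the sampling? To make the question precise, call $R\subseteq V$ a \emph{$p$-sample} if it contains each element independently with probability $p$. An algorithm \emph{works within a $p$-sample} if it receives a $p$-sample $R$ and returns a feasible set $A\subseteq R$. It may query any set. Its ratio is the worst case over $f$ of $\E[f(A)]$ divided by the optimum of \eqref{eq:problem} over all of $V$. The model also describes a known catalogue of which only a random part turns out to be available.

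With unlimited queries the best ratio is $p$. Running a $\rho$-approximation algorithm on $R$ guarantees only $\rho p$, and $\rho<1/2$ for every efficient algorithm. We determine where the truth lies.

\begin{table}[t]
\centering
\caption{Algorithms for Problem \eqref{eq:problem}. Arbitrarily small constant losses in the ratio, and their effect on the number of queries, are suppressed.}\label{tab}
\begin{tabular}{llll}
\toprule
 & Ratio & Queries & Remark\\
\midrule
This paper, $p\le1/2$ & $\alpha(p)-\frac1{2\sqrt k}$ & $O(n)$ & $\alpha(p)$ is optimal within a $p$-sample\\
This paper, $p=1/2$ & $4/9-\frac1{2\sqrt k}$ & $O(n)$ & \\
\midrule
\citet{sakaue} & $1/4$ & $O(n)$ & about $p(1-p)$ at rate $p$\\
\citet{bfs} & $1/\e$ & $O(n)$ & \\
\citet{tukan} & $0.385$ & $O(n+k^2)$ & \\
\citet{al} & $4/9$ & polynomial & \\
\citet{threshold} & $\chi\in[0.464,0.471]$ & $O(n^5\log^2n)$ & optimal without sampling\\
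\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contribution}
Define
\[
\alpha(p)=\frac{4p(1-p)}{(2-p)^2}=p-\frac{p^3}{(2-p)^2}.
\]
\begin{itemize}
\item For $p\le1/2$, we give an algorithm that works within a $p$-sample, has ratio $\alpha(p)-O(\delta)-\frac1{2\sqrt k}$, and makes $O(n/\delta^9)$ queries in expectation (Theorem~\ref{thm:alg}). If $k\ge pn$, the same holds for all $p\le2/3$.
\item For $p\le2/3$, exceeding $\alpha(p)$ by a constant within a $p$-sample requires $\e^{\Omega(k)}$ queries (Theorem~\ref{thm:hard}). This holds for a wider class of algorithms, which contains SG itself.
\item Hence $\alpha(p)$ is the exact threshold for $p\le1/2$, and $\alpha(\min\{p,2/3\})$ is the exact threshold of the unconstrained problem for every $p$ (Corollary~\ref{cor}).
\end{itemize}
Thus the second-order loss $p^2$ in the guarantee of SG is avoidable, while a third-order loss is not. At the sampling rate $1/2$ used by \citet{sakaue}, the right ratio is $4/9$. To our knowledge, no ratio this large was known with $O(n)$ queries even when the output is unrestricted; see Table~\ref{tab}. Unlike SG, our algorithm also queries sets that are not contained in the sample.

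\subsection{Related Work}
Sampling as a remedy for non-monotonicity rests on a lemma of \citet{bfns14}. It was used by \citet{fhk} and developed further by \citet{harshaw}. These works treat the sampling rate as a parameter of a greedy algorithm. Stopping the measured continuous greedy algorithm \citep{fns} early gives a fractional solution with coordinates at most $p$ and ratio $(1-p)\ln\frac1{1-p}$, which is about $0.347$ at $p=1/2$. We know of no earlier determination of the best ratio at a given sampling rate for non-monotone objectives.

Without sampling, the unconstrained problem has threshold $1/2$ \citep{fmv,bfns15}. For \eqref{eq:problem}, the ratio $0.401$ of \citet{bf} was recently raised to $4/9$ by \citet{al} and to $2\sqrt3-3$ by \citet{ad}. \citet{fk} proved hardness at $8/17$, and a subsequent preprint gives matching bounds at a constant $\chi$ \citep{threshold}. Among algorithms designed to use few queries, \citet{bfs} achieve $1/\e$ with $O(n)$ queries and \citet{tukan} achieve $0.385$ with $O(n+k^2)$ queries.

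Our proofs build on several of these works. \citet{al} and \citet{ad} prove first-order comparison inequalities and combine them with online linear optimization. Lemma~\ref{lem:comparison} is an inequality of this type, with a parameter that controls the inclusion probabilities. At rate $1/2$ its coefficient is the $4/9$ of \citet{al}, and we claim neither that coefficient nor this method as new. We prove the lemma by reweighting the double greedy potential of \citet{bfns15}. Our learner is a weighted form of the semi-bandit algorithm of \citet{abl}. Our hard instance consists of two of the three terms in the instance of \citet{fk}, hidden in the manner of \citet{fmv} and \citet{vondrak}. What we add is the exact threshold under sampling, and a way to bound the learner's rewards from both sides so that $O(n)$ queries suffice.

\subsection{Notation and Definitions}
We write $f_X(v)=f(X\cup\{v\})-f(X)$, which is zero for $v\in X$. Submodularity means that $f_X(v)\ge f_Y(v)$ whenever $X\subseteq Y$ and $v\notin Y$. We abbreviate $X\setminus\{v\}$ to $X\setminus v$ and put $[a]_+=\max\{a,0\}$. Let $A^*$ be an optimal solution of \eqref{eq:problem}, let $\OPT=f(A^*)$, and let
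\[
P=\Big\{y\in[0,1]^V:\sum_v y_v\le k\Big\}.
\]
The indicator vector of $B$ is $\one_B$. The multilinear extension $\widehat h(x)$ of a set function $h$ is the expected value of $h$ on a set containing each $v$ independently with probability $x_v$. The derivative $\partial_v\widehat h$ does not depend on $x_v$. If $h$ is submodular, it is non-increasing in the other coordinates.

An algorithm with output $A$ is \emph{$p$-spread} if $\Pr[B\subseteq A]\le p^{|B|}$ for every instance and every $B\subseteq V$. An algorithm that works within a $p$-sample is $p$-spread, when the sample is counted as part of its randomness.

We use two standard facts.

\begin{lem}[\citealp{fmv,bfns14}]\label{lem:standard}
Let $h$ be non-negative and submodular, and let $X$ be a random subset of a set $B$. Its elements need not be independent.
\begin{enumerate}
\item[(a)] If $\Pr[v\in X]=\rho$ for all $v\in B$, then $\E[h(X)]\ge\rho\,h(B)$.
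\item[(b)] If $\Pr[v\in X]\le\rho$ for all $v\in B$, then $\E[h(X)]\ge(1-\rho)h(\emptyset)$.
\end{enumerate}
\end{lem}
Applying (a) to a uniformly random $k$-subset gives
\begin{equation}\label{eq:size}
f(B)\le\max\{1,|B|/k\}\cdot\OPT\qquad\text{for every }B\subseteq V.
\end{equation}

\subsection{Organization}
Section~\ref{sec:prelim} places SG in our framework and proves the comparison inequality. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:hard} proves the matching hardness. Section~\ref{sec:conc} discusses what remains open. Two proofs are deferred to the appendix.

\section{STOCHASTIC GREEDY AND A COMPARISON INEQUALITY}\label{sec:prelim}
SG draws samples of a fixed size, so their union is not exactly a $p$-sample. It is nevertheless spread (see Appendix~\ref{app:sg}).

\begin{lem}\label{lem:sg}
SG with sample size $s\le n-k$ is $p$-spread for $p=1-\left(1-\frac{s}{n-k}\right)^k$.
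\end{lem}

For $s=\lceil\frac nk\ln\frac1\epsilon\rceil$, this $p$ tends to $1-\epsilon$ as $k\to\infty$ and $n/k\to\infty$.

The analysis of SG charges every element for the full probability $p$ of being included. We instead give each element its own probability. Fix $q\in(0,1)$ and put
\[
\beta=\frac q{1-q},\qquad \psi(z)=\frac{\beta z}{1+\beta z}\quad(0\le z\le1).
\]
Then
\begin{equation}\label{eq:psi}
\psi(z)\le\min\{q,\beta z\},\qquad \frac1{\alpha(q)}=\frac1\beta+1+\frac\beta4 .
\end{equation}

Given $y\in[0,1]^V$, let $x_v=\psi(y_v)$. Order $V$ so that $y_v(1-y_v)$ is non-decreasing, with the elements that have $y_v=0$ first and other ties broken by a fixed rule. For each $v$, define a random set $W_v(y)$ by the following independent choices:
\begin{itemize}
\item each element $u$ before $v$ is included with probability $x_u$;
\item with probability $x_v$ all elements after $v$ are included, and otherwise none of them is.
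\end{itemize}
If $y_v>0$, then $W_v(y)$ lies in the support of $y$.

\begin{lem}[cf.\ \citealp{al}]\label{lem:comparison}
Let $h$ be non-negative and submodular, and let $g_v=\E[h_{W_v(y)}(v)]$. For every $O\subseteq V$,
\[
\frac{\widehat h(x)}{\alpha(q)}+\ip{g}{\one_O-y}\ \ge\ h(O)+\frac{h(\emptyset)}\beta .
\]
\end{lem}

\begin{proof}
Number the elements $1,\dots,n$ in the above order. For $B\subseteq V$, let $x^{j,B}$ agree with $x$ on the first $j$ coordinates and with $\one_B$ on the others. Put $\lambda_0=0$, $\lambda_j=\beta y_j(1-y_j)$, and
\[
\Phi_j=\frac1\beta\,\widehat h(x^{j,\emptyset})+\widehat h(x^{j,O})+\lambda_j\,\widehat h(x^{j,V}).
\]
Then $\Phi_0=h(\emptyset)/\beta+h(O)$. Since $\lambda_n\le\beta/4$, \eqref{eq:psi} gives $\Phi_n\le\widehat h(x)/\alpha(q)$.

Fix $j\ge1$. Let $a$, $c$ and $b$ be the values of $\partial_j\widehat h$ at $x^{j,\emptyset}$, $x^{j,O}$ and $x^{j,V}$, respectively. Then $a\ge c\ge b$ and $g_j=(1-x_j)a+x_jb$. The definition of $\psi$ gives
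\[
x_j/\beta=y_j(1-x_j),\qquad \lambda_j(1-x_j)=x_j(1-y_j).
\]
Using $\lambda_j\ge\lambda_{j-1}$ and $\widehat h\ge0$, we obtain
\[
\Phi_j-\Phi_{j-1}\ \ge\ y_j(1-x_j)\,a+(x_j-\one_O(j))\,c-x_j(1-y_j)\,b .
\]
If $j\in O$, then $c\le a$ shows that the right-hand side is at least $(y_j-1)g_j$. If $j\notin O$, then $c\ge b$ shows that it is at least $y_jg_j$. Summing over $j$ yields $\Phi_n-\Phi_0\ge\ip{g}{y-\one_O}$.
\end{proof}

Suppose that an online learner plays points $y\in P$ and receives the linear rewards $g$. If its regret is small, the inner product in Lemma~\ref{lem:comparison} is small on average. The points $x$ then have average value nearly $\alpha(q)\OPT$, and all their coordinates are at most $q$.

The obstacle to doing this with $O(n)$ queries is the size of the rewards. Their natural scale is $\OPT/k$. A single coordinate of $g$, however, can be as large as $\OPT$, and it can be negative with even larger magnitude.

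\section{AN ALMOST $\alpha(p)$-APPROXIMATION WITH $O(n)$ QUERIES}\label{sec:alg}
We bound the rewards from above in Section~\ref{sec:warm} and from below in Section~\ref{sec:prune}. In Section~\ref{sec:learn} we learn from about $k$ coordinates per round.

\begin{assump}\label{assump}
Either $0<p\le1/2$, or $0<p\le2/3$ and $k\ge pn$. The accuracy parameter satisfies $0<\delta<\min\{p,1/4\}$.
\end{assump}

Throughout this section we set
\[
q=p-\delta,\qquad r=\lceil\delta k\rceil,\qquad L=\delta^{-2},\qquad T=\Big\lceil\frac n{k\delta^{8}}\Big\rceil,\qquad \eta=\frac1{L\sqrt T},
\]
and define $\beta$ and $\psi$ from $q$ as above. Note that $\beta\le2$. Also $\beta\delta\le q$, because $\delta\le1-q$.

\subsection{Upper Bounds from a Short Run of SG}\label{sec:warm}
Start from $Z_0=\emptyset$. In iteration $i=1,\dots,r$, sample each element independently with probability $\delta/r$. Obtain $Z_i$ from $Z_{i-1}$ by adding the sampled element with the largest marginal gain, if some sampled element has positive gain. Let $Z=Z_I$, where $I$ is uniform on $\{0,\dots,r-1\}$.

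For a set $X$, let $M(X)$ be the sum of the $k$ largest numbers among $[f_X(v)]_+$, $v\in V$. Put
\[
M=M(Z),\qquad s_v=[f_Z(v)]_++M/k .
\]
By submodularity, $f_X(v)\le s_v$ for every $X\supseteq Z$.

\begin{lem}\label{lem:warm}
We have $|Z|\le\delta k$, $\ \E[f(Z\cup A^*)]\ge(1-\delta)\OPT$, and $\E[M]\le\e\cdot\OPT/\delta$. Moreover,
\begin{equation}\label{eq:Gamma}
\sum_v s_v\sqrt{y_v}\le3M\sqrt{n/k}\qquad\text{for every }y\in P.
\end{equation}
\end{lem}

\begin{proof}
First, $|Z|\le r-1\le\delta k$. Each element lies in $Z$ with probability at most $\delta$, so the second claim is Lemma~\ref{lem:standard}(b) for $f(\cdot\cup A^*)$.

Let $\rho=\delta/r\le1/k$. Given $Z_i$, rank the elements by marginal gain. For $j\le k$, the element of rank $j$ is the best sampled one with probability $\rho(1-\rho)^{j-1}\ge\rho/\e$. Hence
\[
\E[f(Z_{i+1})-f(Z_i)]\ge\frac\rho\e\,\E[M(Z_i)].
\]
Sum over $i=0,\dots,r-1$. Since $Z_r$ is feasible and $f(\emptyset)\ge0$, we get $\OPT\ge\frac\delta\e\E[M]$.

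Finally, an element outside the top $k$ has $[f_Z(v)]_+\le M/k$. Thus the left-hand side of \eqref{eq:Gamma} is at most $M+\frac{2M}k\sum_v\sqrt{y_v}$, and $\sum_v\sqrt{y_v}\le\sqrt{nk}$ by Cauchy--Schwarz.
\end{proof}

\subsection{Lower Bounds from Pruning}\label{sec:prune}
Fix $Z$ with $M>0$, and fix $y\in P$. Algorithm~\ref{alg:draw} first rounds the coordinates of $y$ that are below $\delta$, which leaves at most $k/\delta$ undecided elements. It then discards the undecided elements whose marginal gain is very negative. Each removal raises the value of a set of size $O(k/\delta)$, so little can be removed.

\begin{algorithm}[t]
\caption{$\textsc{Draw}(y,\xi)$, where $y\in P$ and $\xi\in[0,1]^V$}\label{alg:draw}
\begin{algorithmic}[1]
\State $H\gets\{v:y_v\ge\delta\}$ and $Y\gets\{v\notin H:\xi_v<\beta y_v\}$
\State $K\gets H$
\For{$v\in H$ in a fixed order}
\If{$f_{Z\cup Y\cup(K\setminus v)}(v)<-Ls_v$} $K\gets K\setminus v$
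\EndIf
\EndFor
\State $S\gets\{v\in K:\xi_v<\psi(y_v)\}$
\State \Return $(H,Y,K,S)$
\end{algorithmic}
\end{algorithm}

Let $y'$ agree with $y$ on the final set $K$ and vanish elsewhere. With the sets $W_v(y')$ drawn from fresh randomness, define the reward vector $\gamma$ by
\begin{equation}\label{eq:reward}
\gamma_v=
\begin{cases}
[f_{Z\cup(Y\setminus v)}(v)]_+ & \text{if }v\notin H,\\
0 & \text{if }v\in H\setminus K,\\
f_{Z\cup Y\cup W_v(y')}(v) & \text{if }v\in K.
\end{cases}
\end{equation}
Any one coordinate of $\gamma$ can be evaluated with two queries.

\begin{lem}\label{lem:round}
We always have $-Ls_v\le\gamma_v\le s_v$. If $\xi$ is uniform on $[0,1]^V$, then
\[
\frac{\E[f(Z\cup Y\cup S)]}{\alpha(q)}+\E\ip{\gamma}{\one_{A^*}-y}\ \ge\ (1-2\delta)f(Z\cup A^*)-2\delta\,\OPT .
\]
\end{lem}

\begin{proof}
The upper bound on $\gamma_v$ holds because every marginal in \eqref{eq:reward} is taken at a superset of $Z$. The lower bound needs an argument only for $v\in K$. Such a $v$ passed its test against a superset of $Z\cup Y\cup(K\setminus v)$, and $W_v(y')\subseteq K\setminus v$. So $\gamma_v\ge-Ls_v$ by submodularity.

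Condition on $Y$, which determines $K$. The set $S$ then contains each $v$ independently with probability $\psi(y'_v)$. Apply Lemma~\ref{lem:comparison} to $h=f(Z\cup Y\cup\cdot)$, the vector $y'$, and $O=A^*$. For $v\in K$ we have $g_v=\E[\gamma_v\mid Y]$. For $v\notin K$ we have $y'_v=0$ and $g_v\le f_{Z\cup Y}(v)$. This last quantity is at most $s_v$, and it is at most $\gamma_v$ when $v\notin H$. Taking the expectation over $Y$, we obtain
\begin{equation}\label{eq:four}
\begin{aligned}
\frac{\E[f(Z\cup Y\cup S)]}{\alpha(q)}+\E\ip{\gamma}{\one_{A^*}-y}
\ \ge\ {}&\E[f(Z\cup Y\cup A^*)]-\E\Big[\sum_{v\in H\setminus K}s_v\Big]\\
&+\Big(\frac{\E[f(Z\cup Y)]}\beta-\sum_{v\notin H}y_v\E[\gamma_v]\Big).
\end{aligned}
\end{equation}
We bound the three terms on the right in turn.

Each element lies in $Y$ with probability at most $\beta\delta\le2\delta$. By Lemma~\ref{lem:standard}(b), the first term is at least $(1-2\delta)f(Z\cup A^*)$.

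Removing $v$ from $K$ raises $f(Z\cup Y\cup K)$ by more than $Ls_v$, and this value is non-negative at the start. We have $|Z|\le\delta k$, $\E|Y|\le2k$, and $|K|\le k/\delta$. So \eqref{eq:size} gives
\[
L\,\E\Big[\sum_{v\in H\setminus K}s_v\Big]\le\E[f(Z\cup Y\cup K)]\le\Big(1+\delta+2+\frac1\delta\Big)\OPT\le\frac2\delta\,\OPT .
\]
The second term is therefore at least $-2\delta\,\OPT$.

For the third term, delete from $Y$, one at a time, its elements with $\gamma_v>0$. By submodularity, deleting $v$ lowers $f(Z\cup Y)$ by at least $\gamma_v$. Non-negativity then gives $f(Z\cup Y)\ge\sum_{v\in Y}\gamma_v$. For $v\notin H$, the reward $\gamma_v$ is independent of the event $v\in Y$, which has probability $\beta y_v$. Hence $\E[f(Z\cup Y)]\ge\beta\sum_{v\notin H}y_v\E[\gamma_v]$, and the third term is non-negative.
\end{proof}

\subsection{Learning from Few Coordinates}\label{sec:learn}
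Algorithm~\ref{alg:main} is the complete method. It runs for $O(n/k)$ rounds when $\delta$ is fixed, and in each round it evaluates at most $k$ reward coordinates in expectation. The square-root regularizer avoids a factor $\log(n/k)$ in the number of rounds. Its slope at zero is infinite, so every $y^t_v$ is positive.

\begin{algorithm}[t]
\caption{Maximization within a sample}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $Z$, $M$ and $(s_v)_{v\in V}$ as in Section~\ref{sec:warm}
\If{$M=0$} \Return $Z$
\EndIf
\For{$t=1,\dots,T$}
\State $y^t\gets\argmax_{y\in P}\ \sum_{i<t}\ip{\tilde\gamma^i}{y}+\frac2\eta\sum_vs_v\sqrt{y_v}$
\State Run $\textsc{Draw}(y^t,\xi^t)$ with a fresh uniform $\xi^t$; this defines $\gamma^t$ through \eqref{eq:reward}
\State Let $J$ contain each $v$ independently with probability $y^t_v$, and evaluate $\gamma^t_v$ for $v\in J$
\State $\tilde\gamma^t_v\gets s_v-(s_v-\gamma^t_v)/y^t_v$ for $v\in J$, and $\tilde\gamma^t_v\gets s_v$ for $v\notin J$
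\EndFor
\State Choose $\tau$ uniformly from $\{1,\dots,T\}$ and $\xi^*$ uniformly from $[0,1]^V$
\State $(H,Y,K,S)\gets\textsc{Draw}(y^\tau,\xi^*)$ and $C\gets Z\cup Y\cup S$
\State \Return $C$ if $|C|\le k$, and a uniformly random $k$-subset of $C$ otherwise
\end{algorithmic}
\end{algorithm}

The following regret bound is proved in Appendix~\ref{app:regret}.

\begin{lem}\label{lem:regret}
Conditioned on any $Z$ with $M>0$, we have
$\ \frac1T\sum_{t=1}^T\E\ip{\gamma^t}{\one_{A^*}-y^t}\le18\delta^2M$.
\end{lem}

\begin{thm}\label{thm:alg}
Under Assumption~\ref{assump}, Algorithm~\ref{alg:main} can be run within a $p$-sample. It makes $O(n/\delta^9)$ queries in expectation, and its output $A$ satisfies $|A|\le k$ and
\[
\E[f(A)]\ \ge\ \Big(\alpha(p)-29\delta-\frac1{2\sqrt k}\Big)f(A^*).
\]
\end{thm}

\begin{proof}
\emph{The output lies in the sample.}
Attach to each element $v$ its $r$ sampling coins from Section~\ref{sec:warm} and the number $\xi^*_v$. Call $v$ \emph{exposed} if one of these coins succeeds or if $\xi^*_v<q$. The exposed elements form a $p'$-sample with $p'\le\delta+q=p$, and this set does not depend on $f$. It contains $Z$. It also contains the final sets $Y$ and $S$, because $\beta\delta\le q$ and $\psi\le q$.

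Given a $p$-sample $R$, keep each of its elements with probability $p'/p$. Then draw the coins and $\xi^*$ conditioned on exactly the kept elements being exposed. All random variables have their intended joint distribution, and $A\subseteq R$.

\emph{Number of queries.}
Computing $Z$ and the numbers $s_v$ takes $O(n)$ queries in expectation. A call to \textsc{Draw} takes $O(k/\delta)$ queries, and $\E|J|\le k$. The total is $O(n+Tk/\delta)=O(n/\delta^9)$.

\emph{Value of $C$.}
Condition on $Z$ with $M>0$. Given $y^t$, the final call with $\tau=t$ has the same distribution as the call in round $t$. Averaging Lemma~\ref{lem:round} over $t$ and applying Lemma~\ref{lem:regret}, we get
\[
\frac{\E[f(C)\mid Z]}{\alpha(q)}\ge(1-2\delta)f(Z\cup A^*)-2\delta\,\OPT-18\delta^2M .
\]
If $M=0$, the same inequality holds with $C=Z$, since then $f(Z)\ge f(Z\cup A^*)$. By Lemma~\ref{lem:warm} and $18\e<49$,
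\[
\E[f(C)]\ge\alpha(q)(1-54\delta)\,\OPT .
\]
On $[0,2/3]$ we have $\alpha'(z)=4(2-3z)/(2-z)^3\in[0,1]$ and $\alpha(z)\le1/2$. Hence $\E[f(C)]\ge(\alpha(p)-28\delta)\OPT$.

\emph{The last step.}
If $|C|>k$, then by Lemma~\ref{lem:standard}(a) and \eqref{eq:size} the last step loses in expectation at most
\[
\Big(1-\frac k{|C|}\Big)f(C)\le\frac{|C|-k}k\,\OPT .
\]
Condition on $Z$ and $y^\tau$, and let $X=|Y|+|\{v\in H:\xi^*_v<\psi(y^\tau_v)\}|$. Then $|C|\le\delta k+X$. The variable $X$ is a sum of independent indicators, and the indicator of $v$ has mean at most $\min\{q,\beta y^\tau_v\}$. Thus $\E[X]\le\min\{qn,\beta k\}\le k$ by Assumption~\ref{assump}, and so $\mathrm{Var}[X]\le k$. It follows that
\[
\E\big[\,[|C|-k]_+\big]\le\delta k+\tfrac12\E\big|X-\E[X]\big|\le\delta k+\tfrac12\sqrt k .
\]
The last step therefore costs at most $\big(\delta+\frac1{2\sqrt k}\big)\OPT$.
\end{proof}

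\section{HARDNESS OF EXCEEDING $\alpha(p)$}\label{sec:hard}
Fix $0<p\le2/3$ and $3\le k\le n$, and let $m=\lfloor k/3\rfloor$. Choose disjoint sets $U,D\subseteq V$ with $|U|=m$ and $|D|=2m$, and split $D$ into halves $D_1$ and $D_2$. The other elements will have no effect on the objective. The elements of $U$ will be plainly useful, but sampling limits how many of them can be taken. The elements of $D$ will be available in sufficient number, but the split is hidden.

For $S\subseteq V$, write
\[
u=\frac{|S\cap U|}m,\qquad a=\frac{|S\cap D_1|}m,\qquad b=\frac{|S\cap D_2|}m,\qquad w=\frac{a+b}2 .
\]
For $\zeta\in(0,1]$, define
\[
\kappa=\frac{2-3p}{(2-p)(1-p)}\in[0,1],\qquad Q(a,b)=\frac{(a+b)^2-[\,|a-b|-\zeta\,]_+^2}4,
\]
\begin{equation}\label{eq:hard}
f(S)=(1-\kappa)\big(a+b-2Q(a,b)\big)+\kappa\,u\,\big(1-Q(a,b)\big).
\end{equation}
Call $S$ \emph{balanced} if $|a-b|\le\zeta$. On balanced sets, $f$ agrees with
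\[
\bar f(S)=2(1-\kappa)\,w(1-w)+\kappa\,u\,(1-w^2),
\]
which does not depend on the split.

\begin{lem}\label{lem:instance}
The functions $f$ and $\bar f$ are submodular and take values in $[0,1]$. Moreover, $f(U\cup D_1)\ge1-\zeta$, and $\bar f(S)\le\alpha(p)+[u-p]_+$ for every $S$.
\end{lem}

\begin{proof}
The function $\bar f$ is the case $\zeta=1$ of \eqref{eq:hard}, so it suffices to prove the first claim for $f$. From $ab\le Q\le w^2\le w$ we get $0\le a+b-2Q\le1$ and $0\le1-Q\le1$. Hence $0\le f\le1$.

Let $\sigma(d)=\mathrm{sgn}(d)\,[\,|d|-\zeta\,]_+$, which is $1$-Lipschitz and vanishes at $0$. The function $Q$ is continuously differentiable, with
\[
\partial_aQ=\frac{a+b-\sigma(a-b)}2,\qquad \partial_bQ=\frac{a+b+\sigma(a-b)}2 .
\]
Both derivatives are non-negative and non-decreasing in $a$ and in $b$. The partial derivatives of \eqref{eq:hard} with respect to $a$, $b$ and $u$ are
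\[
(1-\kappa)(1-2\partial_aQ)-\kappa u\,\partial_aQ,\qquad
(1-\kappa)(1-2\partial_bQ)-\kappa u\,\partial_bQ,\qquad
\kappa(1-Q).
\]
Each is non-increasing in all three variables. So the marginal gains of $f$ are non-increasing.

Since $Q(1,0)\le\zeta/2$, we have $f(U\cup D_1)\ge1-2Q(1,0)\ge1-\zeta$.

Finally, $2(1-\kappa)+\kappa p=\frac p{1-p}$. Completing the square gives
\[
2(1-\kappa)w(1-w)+\kappa p(1-w^2)
=\frac p{1-p}(1-w)\Big(w+\frac{2-3p}{2-p}\Big)
=\alpha(p)-\frac p{1-p}\Big(w-\frac p{2-p}\Big)^2 .
\]
The value $\bar f(S)$ exceeds this expression by $\kappa(u-p)(1-w^2)\le[u-p]_+$.
\end{proof}

\begin{thm}\label{thm:hard}
Let $0<p\le2/3$, $0<\zeta\le1/6$, $3\le k\le n$, and $m=\lfloor k/3\rfloor$. Suppose that a $p$-spread algorithm makes at most $N$ queries in expectation on every instance with these $n$ and $k$, where $2N+3\le\zeta\,\e^{\zeta^2m/2}$. Then on some instance with $f(A^*)>0$ its output satisfies
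\[
\E[f(A)]\le(\alpha(p)+3\zeta)f(A^*).
\]
\end{thm}

\begin{proof}
Let $\bar A$ be the output on $\bar f$. Since the algorithm is $p$-spread, for every $\lambda\ge0$ we have
\[
\E\big[(1+\lambda)^{|\bar A\cap U|}\big]=\sum_{B\subseteq U}\lambda^{|B|}\Pr[B\subseteq\bar A]\le(1+\lambda p)^m .
\]
The right-hand side is the corresponding moment of a binomial variable. The Chernoff--Hoeffding argument therefore gives $\Pr[\,|\bar A\cap U|\ge(p+\zeta)m\,]\le\e^{-2\zeta^2m}$. By Lemma~\ref{lem:instance},
\[
\E[\bar f(\bar A)]\le\alpha(p)+\zeta+\e^{-2\zeta^2m}.
\]

Now choose the split uniformly at random. For a fixed set $S$, the variable $a$ has mean $w$, and $a-b=2(a-w)$. By the inequality of \citet{hoeffding} for sampling without replacement, $S$ is unbalanced with probability at most $2\e^{-\zeta^2m/2}$.

The run on $\bar f$ is independent of the split. Hence its queries and its output are all balanced, except with probability at most $2(N+1)\e^{-\zeta^2m/2}$. When they are all balanced, the run on $f$ with the same random bits is identical, and $f(A)=\bar f(\bar A)$. Since $f\le1$,
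\[
\E[f(A)]\le\alpha(p)+\zeta+(2N+3)\e^{-\zeta^2m/2}\le\alpha(p)+2\zeta .
\]
Some fixed split satisfies the same bound. The set $U\cup D_1$ is feasible, so $f(A^*)\ge1-\zeta$. Finally, $(\alpha(p)+2\zeta)/(1-\zeta)\le\alpha(p)+3\zeta$, because $\alpha(p)\le1/2$ and $\zeta\le1/6$.
\end{proof}

\begin{cor}\label{cor}
Consider algorithms that make polynomially many queries and work within a $p$-sample. The supremum of their ratios is $\alpha(p)$ for problem \eqref{eq:problem} when $0<p\le1/2$. For the unconstrained problem ($k=n$), it is $\alpha(\min\{p,2/3\})$ for every $0<p\le1$. The same statements hold for $p$-spread algorithms.
\end{cor}

\begin{proof}
Suppose first that $p\le2/3$, and fix a small $\delta$. For $k\ge\delta^{-2}$, Theorem~\ref{thm:alg} gives ratio $\alpha(p)-30\delta$ in both settings. For $k<\delta^{-2}$, exhaustive search over $R$ takes polynomially many queries. By Lemma~\ref{lem:standard}(a), its expected value is at least $\E[f(A^*\cap R)]\ge p\,\OPT\ge\alpha(p)\OPT$. Theorem~\ref{thm:hard} with $k=n\to\infty$ gives the matching upper bound.

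For $p>2/3$, thin the sample to rate $2/3$. The resulting ratio $\alpha(2/3)=1/2$ cannot be exceeded even without sampling \citep{fmv}.
\end{proof}

Theorem~\ref{thm:hard} applies to every pair $(n,k)$, so the threshold does not arise only from large budgets. For fixed $p\le1/2$ and any $k=\omega(\log n)$, linearly many queries come arbitrarily close to $\alpha(p)$, and polynomially many do no better.

\section{CONCLUSION AND DISCUSSION}\label{sec:conc}
We determined the cost of choosing a solution from a random sample, which is the device behind the non-monotone guarantee of SG. For $p\le1/2$, the best efficient ratio exceeds $p(1-p)$ by exactly the factor $(1-p/2)^{-2}$, and $O(n)$ queries approach it for large $k$. Since $4/9<2\sqrt3-3$, no efficient algorithm that discards a random half of the candidates is optimal for \eqref{eq:problem}. The loss is nevertheless below $8/17-4/9<0.027$.

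Our guarantee concerns the number of queries. We do not claim linear running time, and the dependence on $\delta$ is too large for practical use. Three questions remain open. The first is whether $\alpha(p)$ can be reached when the queries, like those of SG, must also stay inside the sample; our hardness result applies to that model, but our algorithm does not. The second is the threshold under a general cardinality constraint for $1/2<p<1$. The third is the exact ratio of SG itself on non-monotone objectives.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{PROOF OF LEMMA~\ref{lem:sg}}\label{app:sg}
Let $\pi=s/(n-k)$ and $p_j=1-(1-\pi)^j$. Each iteration adds at most one element. Whatever the history, it adds any given new element with probability at most $\pi$.

Fix $B\subseteq V$. We show by induction on $j$ that, if $j$ iterations remain and $\ell$ elements of $B$ are missing, then all of them are added with probability at most $p_j^\ell$ (with $0^0=1$). This is clear if $j=0$ or $\ell=0$. With $j+1$ iterations left and $\ell\ge1$, the next iteration adds a missing element with probability at most $\ell\pi$. The probability in question is therefore at most
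\[
p_j^\ell+\ell\pi\big(p_j^{\ell-1}-p_j^\ell\big)\le\big(p_j+\pi(1-p_j)\big)^\ell=p_{j+1}^\ell .
\]
Taking $j=k$ and $\ell=|B|$ proves the lemma. \qed

\section{PROOF OF LEMMA~\ref{lem:regret}}\label{app:regret}
Let $\Gamma=3M\sqrt{n/k}$ and
\[
\Psi_t(y)=\sum_{i\le t}\ip{\tilde\gamma^i}{y}+\frac2\eta\sum_vs_v\sqrt{y_v}.
\]
The point $y^t$ maximizes the concave function $\Psi_{t-1}$ over $P$, so $\ip{\nabla\Psi_{t-1}(y^t)}{z-y^t}\le0$ for every $z\in P$. Writing $\sqrt{z_v}=(1+d_v)\sqrt{y^t_v}$, we obtain
\[
\Psi_{t-1}(z)\le\Psi_{t-1}(y^t)-\frac1\eta\sum_vs_v\sqrt{y^t_v}\,d_v^2 .
\]
Adding $\ip{\tilde\gamma^t}{z}$ gives
\[
\Psi_t(z)\le\Psi_{t-1}(y^t)+\ip{\tilde\gamma^t}{y^t}
+\sum_v\Big(\tilde\gamma^t_v\,y^t_v\,(2d_v+d_v^2)-\frac{s_v\sqrt{y^t_v}}\eta\,d_v^2\Big).
\]
Lemma~\ref{lem:round} implies $\tilde\gamma^t_v\le s_v$. Since $\eta\le1/2$ and $y^t_v\le1$, the summand for $v$ is at most
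\[
2\tilde\gamma^t_v\,y^t_v\,d_v-\frac{s_v\sqrt{y^t_v}}{2\eta}\,d_v^2
\ \le\ \frac{2\eta\,(\tilde\gamma^t_v)^2(y^t_v)^{3/2}}{s_v}.
\]
Maximize over $z$ and sum over $t$. We have $\max_P\Psi_0\le2\Gamma/\eta$ by \eqref{eq:Gamma}, and $\max_P\Psi_T\ge\sum_t\ip{\tilde\gamma^t}{\one_{A^*}}$. Therefore
\begin{equation}\label{eq:ftrl}
\sum_{t=1}^T\ip{\tilde\gamma^t}{\one_{A^*}-y^t}\le\frac{2\Gamma}\eta+2\eta\sum_{t=1}^T\sum_v\frac{(\tilde\gamma^t_v)^2(y^t_v)^{3/2}}{s_v}.
\end{equation}

Condition on $y^t$ and $\gamma^t$. Then $\tilde\gamma^t_v$ has mean $\gamma^t_v$. With $\Delta=s_v-\gamma^t_v\in[0,(L+1)s_v]$, its second moment is
\[
s_v^2-2s_v\Delta+\frac{\Delta^2}{y^t_v}\le\frac{\big(1+(L+1)^2\big)s_v^2}{y^t_v}\le\frac{2L^2s_v^2}{y^t_v},
\]
where we used $L\ge16$. Taking expectations in \eqref{eq:ftrl} and using \eqref{eq:Gamma} again, we get
\[
\sum_{t=1}^T\E\ip{\gamma^t}{\one_{A^*}-y^t}\le\frac{2\Gamma}\eta+4\eta L^2T\,\Gamma=6\Gamma L\sqrt T .
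\]
Dividing by $T$ gives $18ML\sqrt{n/(kT)}\le18\delta^2M$. \qed

\end{document}
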